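# UNIFORMLY ℓ₁-BOUNDED ORTHONORMAL MODES FOR NEARSIGHTED DENSITY MATRICES ON SPACES OF POLYNOMIAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-regularized eigenvalue problem with orthogonality constraints looks for a sparse orthonormal basis of a low-energy eigenspace. Whether such a basis exists uniformly in the size of the system is unclear, because bases of localized Wannier functions can be topologically obstructed. We show that the $\ell_1$-norm is subject to no such obstruction. Let $P$ be a real or complex orthogonal projection indexed by a finite metric space of polynomial growth, and suppose that its rows have a bounded $\ell_1$-moment of some positive order. Then the range of $P$ has an orthonormal basis whose $\ell_1$-norms are bounded in terms of the growth and decay constants alone. No periodicity, topological triviality or restriction on the dimension is needed. For bounded finite-range Hamiltonians with a spectral gap on such spaces, it follows that the $m$ globally optimal compressed modes with weight $1/\mu$ have total $\ell_1$-norm $O(m)$ and energy error $O(m/\mu)$, uniformly in $\mu$ and in the system size. The proof gives existence, without explicit constants.

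**Key words.** compressed modes; $\ell_1$-regularization; orthogonality constraints; density matrix; Wannier functions

**AMS subject classifications.** 15B10, 49R05, 46L80, 90C26

## 1. Introduction

Let $H$ be an $n\times n$ Hermitian matrix over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $P$ be the projection onto its $m$ lowest eigenvectors, called the density matrix. Two models use the entrywise norm $\|\cdot\|_1$ to find a sparse description of this eigenspace.

(a) *Compressed modes* [28]. The unknown is an orthonormal system:

$$\min_{X\in\mathbb F^{n\times m}}\ \frac1\mu\|X\|_1+\mathrm{Tr}(X^*HX)\quad\text{s.t.}\quad X^*X=I_m. \tag{1.1}$$

(b) *Density matrix minimization* [20]. The unknown is a Hermitian matrix, and the problem is convex:

$$\min_{Q}\ \frac1\mu\|Q\|_1+\mathrm{Tr}(HQ)\quad\text{s.t.}\quad \mathrm{Tr}\,Q=m,\quad 0\preceq Q\preceq I. \tag{1.2}$$

Chen, Ji and You [10] discuss both models and prove sub-sequence convergence of an augmented Lagrangian method to KKT points of (1.1). Other solvers include [9, 21]. These works leave aside a more basic question: does the eigenspace contain what (1.1) is looking for? For (1.2) the answer is known, since a spectral gap forces the entries of $P$ to decay away from the diagonal. This property is called nearsightedness [11, 30]. Sparse modes clearly give a sparse density matrix. The converse, with exact orthogonality and with constants independent of $n$, is the subject of this paper.

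Let the coordinates be indexed by a finite set $\Omega$ with a pseudometric, so that several coordinates may share a position. We assume polynomial growth,

$$\#\{y\in\Omega:\operatorname{dist}(x,y)\le R\}\le\kappa(1+R)^d\qquad(x\in\Omega,\ R\ge0), \tag{1.3}$$

which holds for grids and for uniformly separated configurations of atoms. We also assume

$$\max_x\sum_y|P_{xy}|\,w(\operatorname{dist}(x,y))\le\kappa,\qquad w(t)=(1+t)^\sigma\ \text{ or }\ w(t)=e^{\sigma t}, \tag{1.4}$$

for some $\sigma>0$. Theorem 3.1 states that $P=XX^*$ with $X^*X=I_m$, where every row and every column of $X$ has $\ell_1$-norm at most $C(d,\sigma,\kappa)$. Section 4 derives size-independent estimates for the global minimizers of (1.1) in the presence of a spectral gap.

### 1.1. Related work on sparse orthonormal modes

Barekat [2] proved the consistency of compressed modes as $\mu\to\infty$ for a fixed system. His comparison with the eigenvectors bounds the energy error by $m\sqrt n/\mu$. The factor $\sqrt n$ disappears if the eigenspace has a uniformly localized Wannier basis. Exponentially localized bases exist in one dimension [27], for periodic systems with vanishing Chern numbers in dimension at most three [26, 29], and under gap assumptions on projected position operators [32]. Bols [5] recently constructed them for exponentially local projections on $\mathbb Z^2$ with zero Chern number.

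This route cannot work in general. A periodic band on $\mathbb Z^2$ with nonzero Chern number has no translation-invariant orthonormal basis in $\ell_1$, as that would be a continuous Bloch frame. The optimal decay $|x|^{-2}$ just fails to be summable [26]. Without periodicity, sufficiently good localization about single centers still forces the Chern marker to vanish [23, 24]. One can give up linear independence and use Parseval frames [13], and compressed-sensing searches for Wannier functions in topological bands are studied in [7]. Our theorem keeps orthonormality and gives up the single center. The closest precedent is the Wilson basis [14], which avoids the Balian–Low obstruction for one particular system by using functions with two peaks.

The proof adapts several known ideas. Its telescoping step is a form of the Eilenberg swindle, or of Pełczyński's decomposition method; see [3] for a finite-dimensional version. The usual swindle needs infinitely many copies of the space, and the main difficulty here is to use only a small fraction of one copy. We use Connes's Thom isomorphism [12] through a deformation, as in [15]. The description of local operators by bounded cohomology classes is related to [16], and rounding of real cochains is a tool of quantitative topology [8]. The packing lemma in Section 3.1 is a linear-volume variant of the embedding theorem of Krauthgamer and Lee [19]. It uses random shifts as in [25] and an iterated local lemma as in [22].

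### 1.2. Notations and preliminaries on local matrices

Projections are orthogonal, $\|\cdot\|$ is the spectral norm, and an isometry is a matrix with $V^*V=I$.

To keep track of uniformity we work with *families* indexed by an arbitrary set. Norms are suprema over the family, "bounded" means uniformly bounded, and the index $i$ is often suppressed. Let $\Omega=(\Omega_i)$ satisfy (1.3) with common constants. A *site set* $S=(S_i)$ consists of finite sets with position maps $S_i\to\Omega_i$ whose fibers have bounded size. The identity of $\mathbb F^S$ is $1_S$.

For a matrix $A$ between two site sets, let $\|A\|_w$ be the supremum of the row and column sums of $|A_{xy}|w(\operatorname{dist}(x,y))$. Let $\|A\|_s$ be the same quantity for $w\equiv1$, so that $\|A\|\le\|A\|_s$. We fix one of the two types of weight in (1.4), and set

$$k(\tau)=(C/\tau)^C\ \text{ (polynomial type)},\qquad k(\tau)=(C\log(1/\tau))^C\ \text{ (exponential type)}. \tag{1.5}$$

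**DEFINITION 1.1.**

1. *$A$ is local if $\|A\|_w<\infty$ for some $\sigma>0$. It is banded if its entries are bounded and vanish beyond a bounded distance.*
2. *$A$ is sparse if $\|A\|_s<\infty$ and there is $C$ such that, for all $\tau\in(0,\frac12)$, $A$ is within $\|\cdot\|_s$-distance $\tau$ of a family with at most $k(\tau)$ nonzero entries in each row and column.*
3. *Local projections are equivalent, $P\sim Q$, if $U^*U=P$ and $UU^*=Q$ for a local $U$.*
4. *A family of projections is free if $P=XX^*$ for a sparse isometry $X$.*

Local matrices and sparse matrices are both closed under sums, products and adjoints. Deleting entries at distance greater than $R$ changes $A$ by at most $\|A\|_w/w(R)$ in $\|\cdot\|_s$. Hence local matrices are sparse, and freeness is preserved by $\sim$. Sparsity does not refer to positions. In particular, it survives permuting coordinates and forming direct sums of arbitrarily many members of one sparse family.

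Part (a) of the next lemma is a standard Wiener-type result [17], proved by Brandenburg's argument [6].

**LEMMA 1.2.**

*(a) If $E$ is local and $\|E\|<1$, then $(I+E)^{-1}$ and $(I+E)^{-1/2}$, defined by power series, are local.*

*(b) If $A$ is local and Hermitian and $\|A^2-A\|<\frac14$, then its spectral projection $\chi(A)$ for $(\frac12,\infty)$ is local, and $\|\chi(A)-A\|\le2\|A^2-A\|$.*

*(c) If $A$ is local and $P,Q$ are local projections with $\|A^*A-P\|<\frac12$ and $\|AA^*-Q\|<\frac12$, then $P\sim Q$. In particular, $\|P-Q\|<\frac12$ implies $P\sim Q$.*

*(d) If $V,W$ are local isometries between the same site sets and $\|W^*V\|<1$, then $I-VV^*\sim I-WW^*$.*

*Proof.* (a) Let $w(t)=(1+t)^\sigma$. The Cauchy–Schwarz inequality gives
$$\|A\|_s\le C(1+R)^{d/2}\|A\|+(1+R)^{-\sigma}\|A\|_w.$$
Optimizing $R$ yields $\|A\|_s\le C\|A\|^t\|A\|_w^{1-t}$ with $t=\sigma/(\sigma+d/2)$. Therefore
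$$\|A^2\|_w\le2^{\sigma+1}\|A\|_s\|A\|_w\le C\|A\|^t\|A\|_w^{2-t}.$$
Taking $A=E^j$ and $j$-th roots shows that $\lim_j\|E^j\|_w^{1/j}\le\|E\|<1$, so the series converge in $\|\cdot\|_w$. For the exponential type, this argument gives a $j$ with $\|E^j\|_s<1$. By Hölder's inequality, $\|E^j\|_w<1$ for a sufficiently small exponential rate, and the series again converge.

(b) We have $2\chi(A)-I=(2A-I)\big(I+4(A^2-A)\big)^{-1/2}$. The estimate follows from the spectral theorem.

(c) Put $Z=QAP$. Since $\|A^*(I-Q)A\|\le\|AA^*-Q\|$, we have $\|P-Z^*Z\|<1$. Likewise $\|Q-ZZ^*\|<1$. Then $U=Z(Z^*Z+I-P)^{-1/2}$ gives the equivalence.

(d) Put $Z=V-W$ and $E=I-W^*V$. Then $Z^*V=E$ and $Z^*Z=E+E^*$. It follows that the local matrix $O=I-ZE^{-1}Z^*$ is unitary and that $OV=W$. □

## 2. Construction of modes on tori

In this section $\Omega_i=(\mathbb Z/L_i\mathbb Z)^D$ with the maximum distance, where $D\ge1$ is fixed and each $L_i$ is a power of $4$. Call $P$ *almost free* if, for every $\epsilon>0$, there are integers $s_i\le\epsilon L_i^D$ such that $(P_i\oplus I_{s_i})$ is free.

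**PROPOSITION 2.1.** *Every local projection on such a family of tori is almost free.*

The idea is as follows. The leading obstruction to a local basis is a bounded cocycle of some degree $p<D$. Shrinking the torus by a factor $4$ multiplies this cocycle by at most $4^p$ and divides the volume by $4^D$. The cocycle can therefore be shared among several smaller tori having half the total volume. Repeating this produces a tree of tori along which the obstruction telescopes.

### 2.1. Rank reduction and cancellation

Declare local projections $P,Q$ to be in the same class if $P\oplus1_S\sim Q\oplus1_{S'}$ for some site sets $S,S'$. The classes $[P]$ form an abelian group $G$ under $\oplus$, with $-[P]=[I-P]$.

On a subfamily of tori of bounded side, every orthonormal basis is banded. Such tori do not affect the class, and may be discarded when proving equivalence to some $1_S$ or freeness. For a power of four $b$, the *$b$-boxes* are the cubes of the standard partition with side $b$. A torus with $L\le b$ is a single box.

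**LEMMA 2.2.** *For every local projection $P$ and $\epsilon>0$, there are a site set $S$ and a local projection $Q$ with $P\sim1_S\oplus Q$ and $\operatorname{rank}Q_i\le\epsilon L_i^D$.*

*Proof.* Let $P_b$ be the block-diagonal part of $P$ with respect to the $b$-boxes. The trace $\mathrm{Tr}(P_b-P_b^2)$ is the sum of $|P_{xy}|^2$ over pairs in different boxes. A fraction $O(R/b)$ of the positions lies within $R$ of another box, and $P$ is local. So this trace is $o(1)L^D$ as $b\to\infty$, uniformly in the family.

Let $t=2^{-D-2}$, and let $F$ be the spectral projection of $P_b$ for $[1-t,1]$. Color the boxes by their $2^D$ parity vectors, and write $F=\sum_aF_a$ accordingly. Distinct boxes of one color are more than $b$ apart. Hence
$$\|(I-P)F_a\|^2=\|F_a(I-P)F_a\|\le t+o(1),$$
and $\|(I-P)F\|^2\le2^D(t+o(1))\le\frac12$ for large $b$.

Write $F=ZZ^*$, where $Z$ is a block-diagonal isometry from a site set $S$. Then $V=PZ(Z^*PZ)^{-1/2}$ is a local isometry into the range of $P$. Put $Q=P-VV^*$. Summing over the eigenvalues $\lambda$ of $P_b$, we get
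$$\operatorname{rank}Q=\mathrm{Tr}\,P_b-\operatorname{rank}F\le\sum_{\lambda<1-t}\lambda\le t^{-1}\mathrm{Tr}(P_b-P_b^2).$$
This is at most $\epsilon L^D$ for large $b$. □

**LEMMA 2.3.** *If $[P]=0$, then $P$ is almost free.*

*Proof.* Choose $b$ with $b^{-D}\le\epsilon$, discard the tori with $L<b$, and let $Y$ be the sublattice of spacing $b$. We show that $P\oplus1_Y\sim1_{S''}$ for some $S''$.

By assumption, $P\oplus1_Y\oplus1_S\sim1_{S'}$ for some $S,S'$. Split $S$ into finitely many site sets, each with at most one site in every $16b$-box. We cancel these one at a time. It therefore suffices to prove the following: if $P'$ has $1_Y$ as a direct summand, $S_0$ is one of these sets, and $P'\oplus1_{S_0}\sim1_{S'}$, then $P'\sim1_{S''}$ for some $S''$.

The equivalence provides local isometries $U:\mathbb F^Y\to\mathbb F^{S'}$ and $V:\mathbb F^{S_0}\to\mathbb F^{S'}$ with $P'\sim I-VV^*$. Choose $R$ so that their truncations $U_R,V_R$ at distance $R$ have error at most $\frac12$ in norm. Let $\beta$ be a large power of four, discard the tori with $L<\beta$, and consider a $\beta$-box $B$.

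The injective map $U_R$ sends vectors supported on sites of $Y$ deeper than $R$ inside $B$ to vectors supported in $B$. Hence $|S'\cap B|\ge\frac12(\beta/b)^D$. At most $N=2(\beta/16b)^D$ sites of $S_0$ lie within $R$ of $B$. In particular, $|S'\cap B|\ge3N$.

Injecting $S_0\cap B$ into $S'\cap B$ for every $B$ defines a coordinate isometry $V_0$. The vectors $u$ supported in $B$ with $V_0^*u=V_R^*u=0$ form a space of dimension at least $N$. Choose orthonormal vectors in it, indexed by $S_0\cap B$. Together they form a banded isometry $W$ with $W^*V_0=0$ and $\|W^*V\|\le\frac12$. Lemma 1.2(d) gives
$$P'\sim I-VV^*\sim I-WW^*\sim I-V_0V_0^*,$$
and the last matrix is a coordinate projection. □

### 2.2. A commutative description of the classes

We use the K-theory of $C^*$-algebras over $\mathbb F$, with its long exact sequence, homotopy invariance, stability, continuity and Bott periodicity [4, 31]. Let $C^*(\mathbb R^D)$ be the group $C^*$-algebra over $\mathbb F$, and set
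$$h_q(\mathcal J)=K_q(\mathcal J\otimes C^*(\mathbb R^D)),\qquad\Gamma_q=h_q(\mathbb F).$$
For a locally compact space $U$, the group $h_q(C_0(U))$ is the real or complex K-group of $U$ with compact supports in degree $D-q$. Each $\Gamma_q$ is $0$, $\mathbb Z$ or $\mathbb Z/2$. We need two further classical facts.

(K1) If $\mathbb R^D$ acts continuously on $\mathcal J$ and $K_*(\mathcal J)=0$, then $K_*(\mathcal J\rtimes\mathbb R^D)=0$. This follows by iterating Connes's Thom isomorphism; see [12], and [31] for the real case.

(K2) The Chern character is a natural isomorphism
$$h_q(C_0(U))\otimes\mathbb Q\cong\bigoplus_k\check H^k_c(U;\mathbb Q)\otimes\Gamma_{q+k},$$
compatible with connecting maps [18]. Here $\check H_c$ denotes Čech cohomology with compact supports.

Let $\mathcal B=\mathcal B(L)$ be the $C^*$-algebra of bounded, uniformly equicontinuous families of functions $f_i:\mathbb R^D/L_i\mathbb Z^D\to\mathbb F$. Give these tori their unit cubical grids, and let $\mathcal J^p$ be the ideal of families that vanish on the $(p-1)$-skeleton. Thus
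$$\mathcal B=\mathcal J^0\supset\mathcal J^1\supset\dots\supset\mathcal J^{D+1}=0.$$

Suppose that all $L_i\ge4$. Then $(\Delta f)(x)=f(4x)$ defines an isomorphism $\mathcal B(L)\to\mathcal B(L/4)$, which maps $\mathcal J^p(L)$ into $\mathcal J^p(L/4)$. Moving each site from $x$ to $\lfloor x/4\rfloor$, without changing any matrix entry, defines a *regrouping* map $\rho:G(L)\to G(L/4)$.

**LEMMA 2.4.** *There is a surjective homomorphism $\theta:h_0(\mathcal B)\to G$ that commutes with restriction to subfamilies, satisfies $\theta\Delta_*=\rho\theta$, and vanishes on the image of $h_0(\mathcal J^D)$.*

*Proof. Step 1: periodic matrices.* Let $\mathcal A$ be the norm closure of the banded families of $L_i\mathbb Z^D$-periodic matrices on $\mathbb Z^D$. The formula
$$\pi(A)_{xy}=\sum_{z\in L\mathbb Z^D}A_{x,y+z}$$
evaluates the Bloch symbol at zero. It extends to a contractive $*$-homomorphism from $\mathcal A$ to families of matrices on the discrete tori. By Lemma 1.2(b), the image of a projection over $\mathcal A$ is a norm limit of local projections. By Lemma 1.2(c), the class of a close approximation is well defined and depends only on the Murray–von Neumann class. We obtain $\pi_*:K_0(\mathcal A)\to G$.

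This map is onto. Given $P$, pad it with zeros so that every position carries the same number of sites. Its truncation $P_R$ has $\|P_R^2-P_R\|_s$ small for large $R$. On the tori with $L>4R$, lift $P_R$ to a periodic matrix $\widetilde P$ of range $R$, and put $\widetilde P=0$ on the others. Then $\|\widetilde P^2-\widetilde P\|_s\le\|P_R^2-P_R\|_s$, and $\pi_*[\chi(\widetilde P)]=[P]$.

*Step 2: the crossed product.* By amenability, the crossed product of $\mathcal B$ by translations acts faithfully on $\bigoplus_iL^2(\mathbb R^D)$. Its image is the closed span of the operators with kernels $f_i(x)g(x-y)$, where $f\in\mathcal B$ and $g\in C_c(\mathbb R^D)$. A partition of unity in $x-y$ shows that this span contains all bounded, equicontinuous, periodic kernels of bounded range.

Write $L^2(\mathbb R^D)=\ell_2(\mathbb Z^D)\otimes L^2([0,1]^D)$. The image is then $\mathcal A\otimes\mathcal K$, where $\mathcal K$ denotes the compact operators. Indeed, equicontinuous kernels are uniformly approximated by step kernels. Conversely, if $A$ is banded and $\phi,\psi\in C_c((0,1)^D)$, then $A\otimes\phi\psi^*$ has an equicontinuous kernel.

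*Step 3: deformation.* Let $t\in\mathbb R^D$ act on $C([0,1],\mathcal B)$ by translating the fiber over $\hbar$ by $\hbar t$. Let $\mathcal E$ be the crossed product. Evaluation gives surjections
$$e_0:\mathcal E\to\mathcal B\otimes C^*(\mathbb R^D),\qquad e_\hbar:\mathcal E\to\mathcal A\otimes\mathcal K\quad(0<\hbar\le1),$$
where $e_\hbar(f\otimes g)$ has kernel $f(\hbar)(x)\,\hbar^{-D}g((x-y)/\hbar)$. The kernel of each surjection is the crossed product of a contractible algebra. By (K1), all of them induce isomorphisms in K-theory. The maps $e_\hbar$ with $\hbar>0$ are homotopic. We define
$$\theta=\pi_*(e_\hbar)_*(e_0)_*^{-1}.$$
This map is onto, does not depend on $\hbar>0$, and commutes with restriction.

*Step 4: rescaling.* The assignment $f\mapsto\big(\hbar\mapsto\Delta^{-1}f(\hbar/4)\big)$ is equivariant, so it induces $\Phi:\mathcal E(L/4)\to\mathcal E(L)$. With the unitary $(\mathcal Uu)(x)=2^Du(4x)$, we have
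$$e_0\Phi=(\Delta^{-1}\otimes\mathrm{id})\,e_0,\qquad\mathcal U\,e_1\Phi(\cdot)\,\mathcal U^*=e_{1/4}(\cdot).$$
Conjugation by $\mathcal U$ collects $4^D$ unit cubes into one, and so acts on lattice projections by regrouping. Hence $\theta\Delta_*=\rho\theta$.

*Step 5: top cells.* Let $\mathcal E'\subset\mathcal E$ be the crossed product of the invariant ideal $\{f:f(0)\in\mathcal J^D\}$. As before, $e_0$ induces an isomorphism $K_0(\mathcal E')\cong h_0(\mathcal J^D)$. Let $\mathcal A_0\subset\mathcal A$ be the diagonal matrices.

An element of $\mathcal J^D$ is a uniform limit of families that vanish in a fixed neighborhood of all faces of the unit cubes. For such a family $f$ and small $\hbar$, the operator $e_\hbar(f\otimes g)$ is block diagonal with respect to the cubes. By density,
$$\operatorname{dist}(e_\hbar(a),\mathcal A_0\otimes\mathcal K)\to0\quad\text{as }\hbar\to0,\qquad a\in\mathcal E'.$$
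Thus, for small $\hbar$, a projection over the unitization of $\mathcal E'$ is mapped close to a projection over the unitization of $\mathcal A_0\otimes\mathcal K$. So $(e_\hbar)_*K_0(\mathcal E')$ lies in the image of $K_0(\mathcal A_0)$. This group is generated by coordinate projections, whose classes in $G$ are zero. □

### 2.3. Bounded cocycles

Let $\mathcal C_p$ be the set of all $p$-cells of all tori in the family, oriented by the order of the coordinates. Restriction to these cells gives
$$\mathcal J^p/\mathcal J^{p+1}\cong\ell_\infty(\mathcal C_p)\otimes C_0((0,1)^p). \tag{2.1}$$
The algebra $\ell_\infty(\mathcal C_p)$ is an inductive limit of finite-dimensional algebras. So $h_q$ of (2.1) is the group of $\Gamma_{q+p}$-valued $p$-cochains that take finitely many values. We call such cochains *bounded*.

The connecting maps between consecutive quotients are, up to sign, the cellular coboundary $\delta$. This can be checked on each torus separately, where it is the first differential of the Atiyah–Hirzebruch spectral sequence.

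The image of $\xi\in h_0(\mathcal J^p)$ in $h_0(\mathcal J^p/\mathcal J^{p+1})$ is its *symbol*. It is a bounded $\Gamma_p$-valued cocycle, and it vanishes exactly when $\xi$ comes from $h_0(\mathcal J^{p+1})$. If $\xi$ has symbol $c$, then $\Delta_*\xi$ has symbol $\Sigma c$, obtained by summing $c$ over the $4^p$ fine cells in each coarse cell. The operation $\Sigma$ is dual to subdivision, so it preserves cocycles.

For $\alpha\subset\{1,\dots,D\}$ with $|\alpha|=p$, let $\gamma_\alpha$ be the indicator of the $p$-cells with directions $\alpha$ on which $x_j\in(0,1)$ for all $j\in\alpha$. These cocycles form a basis of the cohomology of the torus. So on each torus, every $p$-cocycle over $\mathbb Z$ or $\mathbb Z/2$ has the form
$$c=\delta a+\sum_\alpha n_\alpha\gamma_\alpha, \tag{2.2}$$
where the first term is absent if $p=0$. We claim no bound on $a$ or $n_\alpha$.

**LEMMA 2.5.** *For every $M\ge1$, an integer $p$-cocycle $c$ on a torus is a sum of $M$ integer cocycles $c_0,\dots,c_{M-1}$ with $\|c_k\|_\infty\le\|c\|_\infty/M+2p+1$.*

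*Proof.* Using (2.2), put
$$c_k=\delta\Big\lfloor\frac{a+k}M\Big\rfloor+\sum_\alpha\Big\lfloor\frac{n_\alpha+k}M\Big\rfloor\gamma_\alpha.$$
The identity $\sum_{k=0}^{M-1}\lfloor(j+k)/M\rfloor=j$ for integers $j$ gives $\sum_kc_k=c$. Each floor differs from $a/M$ or $n_\alpha/M$ by less than $1$. A $p$-cell has $2p$ faces, and the $\gamma_\alpha$ have disjoint supports. This proves the bound. □

**LEMMA 2.6.** *Every bounded $\Gamma_p$-valued $p$-cocycle is the symbol of an element of $h_0(\mathcal J^p)$.*

*Proof.* Suppose first that $a$ and $n_\alpha$ in (2.2) are bounded over the family. Then $\delta a$ is, up to sign, the symbol of the image of $a$ under the connecting map $h_1(\mathcal J^{p-1}/\mathcal J^p)\to h_0(\mathcal J^p)$. The homomorphism $C_0((0,1)^\alpha)\to\mathcal J^p$ given by $\phi\mapsto\phi((x_j)_{j\in\alpha})$ realizes constant multiples of $\gamma_\alpha$. Splitting the index set into finitely many parts then realizes $n_\alpha\gamma_\alpha$. This proves the lemma when $\Gamma_p$ is finite.

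Let $\Gamma_p=\mathbb Z$. We first show that some positive multiple of a bounded cocycle $c$ is a symbol. By exactness, we must show that its image $\partial c\in h_{-1}(\mathcal J^{p+1})$ is torsion.

Write $\mathcal J^k=C_0(U^k)$. By (2.1), $U^k\setminus U^{k+1}$ is the product of $(0,1)^k$ with a totally disconnected compact space. Its compactly supported cohomology is concentrated in degree $k$. Consequently $\check H^{p+1}_c(U^{p+2};\mathbb Q)=0$, and the restriction
$$\check H^{p+1}_c(U^{p+1};\mathbb Q)\to\check H^{p+1}_c(U^{p+1}\setminus U^{p+2};\mathbb Q)$$
is injective. By (K2), the Chern character of $\partial c$ is concentrated in degree $p+1$, and its restriction is the character of $\pm\delta c=0$. Hence $\partial c$ is torsion.

Now fix $c$ and put $\Lambda=\|c\|_\infty+2p+1$. Apply the last conclusion to the single family consisting of all pairs of a torus and an integer cocycle of norm at most $\Lambda$. This gives one integer $N\ge1$. By pulling back along maps of index sets, $Nc'$ is a symbol for every family of cocycles $c'$ with $\|c'\|_\infty\le\Lambda$. Take
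$$c'=\delta\lfloor a/N\rfloor+\sum_\alpha\lfloor n_\alpha/N\rfloor\gamma_\alpha.$$
Then $\|c'\|_\infty\le\Lambda$, as in Lemma 2.5. The difference $c-Nc'$ has the form (2.2) with bounded data, so it is also a symbol. □

### 2.4. The rescaling scheme

Let $p<D$ and $M=4^D/2$.

---

**Algorithm 1:** Tree of tori for a $p$-cocycle

Start with one root, carrying a torus of side $L$ and a cocycle $c$. At each node $\nu$ with side $L_\nu\ge4$ and cocycle $c_\nu$:

1. Form $\Sigma c_\nu$ on the torus of side $L_\nu/4$.
2. Write $\Sigma c_\nu$ as a sum of $M$ cocycles. Use Lemma 2.5 if $\Gamma_p=\mathbb Z$. Otherwise take $\Sigma c_\nu$ and $M-1$ zeros.
3. Create $M$ children of side $L_\nu/4$ carrying these cocycles.

---

In the integer case, $4^p/M\le\frac12$, so a child's cocycle has norm at most $\frac12\|c_\nu\|_\infty+2D+1$. All cocycles in the tree therefore have norm at most $\max(\|c\|_\infty,4D+2)$. Each generation has half the volume of the preceding one, so
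$$\sum_{\nu\ne\text{root}}L_\nu^D\le L^D. \tag{2.3}$$

*Proof of Proposition 2.1.* We prove the following by descending induction on $p$, for all families at once: if $[P]=\theta(\xi)$ with $\xi\in h_0(\mathcal J^p)$, then $P$ is almost free. Here $\theta$ is applied after mapping into $h_0(\mathcal B)$. The case $p=D$ follows from Lemmas 2.3 and 2.4. The case $p=0$ is the proposition, because $\theta$ is onto.

Let $p<D$, and discard the tori of side $1$. Run Algorithm 1 on each torus with the symbol of $\xi$. The non-root nodes of all the trees form one family of tori carrying a bounded cocycle. By Lemma 2.6, this cocycle is the symbol of a class $\eta$.

On the family of all nodes with side at least $4$, let $\widehat\xi$ equal $\xi$ at the roots and $\eta$ elsewhere. Let $\eta^{(k)}$ be the restriction of $\eta$ to the $k$-th children, indexed by their parents. By construction,
$$\zeta=\Delta_*\widehat\xi-\sum_{k=0}^{M-1}\eta^{(k)}$$
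has zero symbol. It therefore comes from $h_0(\mathcal J^{p+1})$.

Fix $\epsilon\in(0,1)$. By Lemma 2.2, the classes $\pm\theta(\eta)$ have representatives $T^\pm$ with $\operatorname{rank}T^\pm_\nu\le\epsilon L_\nu^D$. These vanish at the leaves, where $L_\nu=1$. Let $\widehat P$ equal $P$ at the roots and $T^+$ elsewhere. For each node with $L_\nu\ge4$, define on the torus of side $L_\nu/4$
$$Q_\nu=(\text{regrouped }\widehat P_\nu)\oplus\bigoplus_{\nu'\text{ child of }\nu}T^-_{\nu'}.$$
Then $Q$ is a local projection, and $[Q]=\theta(\zeta)$ by Lemma 2.4. By induction, $Q$ is almost free. By Lemma 2.3, so is $T^+\oplus T^-$.

We now forget the positions and take direct sums over the tree with root $i$. Put $Z_i=\bigoplus_{\nu\ne i}(T_\nu^+\oplus T_\nu^-)$. Up to a permutation of coordinates and zero summands,
$$\bigoplus_\nu Q_\nu=P_i\oplus Z_i.$$
By (2.3), the tori carrying the $Q_\nu$ have total volume at most $2\cdot4^{-D}L_i^D\le L_i^D$, and $\operatorname{rank}Z_i\le2\epsilon L_i^D$. Hence there are $s_i,s_i'\le\epsilon L_i^D$ such that both $Z\oplus I_{s'}$ and $P\oplus Z\oplus I_{s'}\oplus I_s$ are free. Write them as $WW^*$ and $XX^*$, with sparse isometries $W$ and $X$.

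The matrix $(I\oplus W^*\oplus I_s)X$ is a sparse isometry. Its range projection is $P\oplus I_{s''}$, where
$$s_i''=\operatorname{rank}Z_i+s_i'+s_i\le4\epsilon L_i^D.$$
Since $\epsilon$ was arbitrary, $P$ is almost free. □

## 3. Existence of ℓ₁-bounded modes

**THEOREM 3.1.** *Let $d\in\mathbb N$, $\sigma>0$ and $\kappa\ge1$. There is a constant $C=C(d,\sigma,\kappa)$ with the following property. Let $\Omega$ be a finite pseudometric space satisfying (1.3), and let $P$ be a projection of rank $m$ on $\mathbb F^\Omega$ satisfying (1.4). Then there is $X\in\mathbb F^{\Omega\times m}$ with*
$$X^*X=I_m,\qquad XX^*=P,\qquad\max_j\sum_x|X_{xj}|\le C,\qquad\max_x\sum_j|X_{xj}|\le C.$$
*Moreover, for every $\tau\in(0,\frac12)$, $X$ is within $\|\cdot\|_s$-distance $\tau$ of a matrix with at most $k(\tau)$ nonzero entries in each row and column, where $k$ is given by (1.5).*

Proposition 2.1 needs a torus, and it uses extra coordinates in proportion to the volume of that torus. Section 3.1 packs any space of polynomial growth into a torus of comparable volume. Section 3.2 reduces this volume to $O(m)$ and takes the extra coordinates from the range of $P$ itself.

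### 3.1. Packing into a torus

**LEMMA 3.2.** *Let $\Omega\ne\emptyset$ satisfy (1.3), let $D=6d+8$, and let $L$ be the least power of $4$ with $L^D\ge|\Omega|$. There is a map $f:\Omega\to(\mathbb Z/L\mathbb Z)^D$ with fibers of size at most $C(d,\kappa)$ such that*
$$\operatorname{dist}(f(y),f(y'))\le1+\operatorname{dist}(y,y').$$

*Proof.* Constants depend only on $d$ and $\kappa$.

*A random function at one scale.* For large $\ell$, take independent variables $G_z$, $z\in\Omega$, with the Gumbel distribution function $\exp(-e^{-t})$. Let $\omega_z$ be $\ell G_z$ clipped to $[-\ell^2,\ell^2]$, and put
$$g(y)=\max_z\big(\omega_z-\operatorname{dist}(y,z)/\ell\big).$$
Then $g$ is $\ell^{-1}$-Lipschitz and $|g|\le\ell^2$. Only the points $z$ within distance $2\ell^3$ of $y$ matter in the maximum. The probability that one of their variables is clipped is at most $2\kappa(1+2\ell^3)^de^{-\ell}\le1/\ell$.

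Without clipping, the maximum over this ball is a constant plus $\ell$ times a Gumbel variable. Its density is unimodal and at most $1/(e\ell)$. The periodization of this density modulo $L$ is therefore at most $1/L+2/(e\ell)$. So, for every unit interval $\mathcal I\subset\mathbb R/L\mathbb Z$,
$$\Pr\big(g(y)\bmod L\in\mathcal I\big)\le3/\min(L,\ell). \tag{3.1}$$

*Combining the scales.* Let $\ell_j=\ell_0^{2^j}$ with a large constant $\ell_0$, so that $\sum_j1/\ell_j\le1$. Let $J$ be the least index with $\ell_J\ge L$. For $0\le j\le J$, let $g_j:\Omega\to\mathbb R^D$ consist of independent copies of $g$ at scale $\ell_j$, independent also for different $j$. Define, coordinatewise,
$$f=\lfloor g_0+\dots+g_J\rfloor\bmod L.$$
The distance bound holds for every outcome. It remains to control the fibers. Put
$$\Phi_j(x)=\mathbb E\big[\,|f^{-1}(x)|\ \big|\ g_{j+1},\dots,g_J\big].$$
By (3.1), $\Phi_J\le|\Omega|(3/L)^D\le3^D$. We choose $g_J,\dots,g_1$ in turn so that $\Phi_{j-1}\le\Phi_j+1/\ell_j$ everywhere. All the $\Phi_j$ then stay below $\Lambda=3^D+1$.

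*One step.* Suppose that $g_{j+1},\dots,g_J$ have been chosen, and let $\ell=\ell_j$. For fixed $x$, write $\Phi_{j-1}(x)=\sum_yZ_y$, where
$$Z_y=\Pr\big(f(y)=x\mid g_j,\dots,g_J\big)$$
is a function of $g_j(y)$. The mean of this sum is $\Phi_j(x)$. Since $\ell_{j-1}=\sqrt\ell<L$, (3.1) gives $0\le Z_y\le u:=(3/\sqrt\ell)^D$.

Color $\Omega$ greedily with $q\le\kappa(1+4\ell^3)^d$ colors so that points of one color are more than $4\ell^3$ apart. The $Z_y$ within one color are independent, and $qu\le C\ell^{-4}$. Take $\lambda=\ell^2$, so that $\lambda qu\le1$. Hölder's inequality over the colors, together with $e^t\le1+t+t^2$ on $[0,1]$, gives
$$\mathbb E\,e^{\lambda\sum_yZ_y}\le\prod_y\big(\mathbb E\,e^{\lambda qZ_y}\big)^{1/q}\le\exp\big(\lambda\Phi_j(x)+\lambda^2qu\Lambda\big).$$
Hence the bad event $\Phi_{j-1}(x)>\Phi_j(x)+1/\ell$ has probability at most $Ce^{-\ell}$.

The scales not yet chosen move a point by at most $2\ell^2$. So each $f(y)$ is confined to a known ball of radius $2\ell^2+1$, and $y$ affects at most $(4\ell^2+3)^D$ bad events. Conversely, if $y$ affects the event at $x$, then $f(y)$ is certain to lie within $4\ell^2+2$ of $x$. Since $\Phi_j\le\Lambda$, there are at most $\Lambda(8\ell^2+5)^D$ such points $y$.

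Finally, $g_j(y)$ and $g_j(y')$ share underlying variables only if $\operatorname{dist}(y,y')\le4\ell^3$. Each bad event therefore shares variables with at most $\ell^C$ others. The Lovász local lemma [1] states that events of probability at most $p$, each sharing variables with at most $N$ others, can all be avoided if $ep(N+1)\le1$. It applies when $\ell_0$ is large, and gives the required choice of $g_j$.

At the end, $\Phi_0\le\Lambda$. The same counting with $j=0$ bounds every fiber by $\Lambda(8\ell_0^2+5)^D$, whatever the value of $g_0$. □

### 3.2. Removal of the extra coordinates

*Proof of Theorem 3.1.* Consider the single family of all instances $(\Omega,P)$ with the given $d,\sigma,\kappa$, the given type of weight, and $m\ge1$. We must prove that this family is free.

Let $\Omega'=\{x:P_{xx}\ge c\}$, where $c>0$ is a small constant. Then $|\Omega'|\le m/c$. For $x\notin\Omega'$ we have $|P_{xy}|\le\sqrt c$ for all $y$. So for every $R$,
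$$\|1_{\Omega\setminus\Omega'}P\|\le\|1_{\Omega\setminus\Omega'}P\|_s\le\sqrt c\,\kappa(1+R)^d+\kappa/w(R).$$
Choose first $R$ and then $c$ so that the right-hand side is at most $1/10$.

Put $A=1_{\Omega'}P$. Then $\|P-A^*A\|\le1/100$, and $AA^*-(AA^*)^2=A(P-A^*A)A^*$. By Lemma 1.2(b) and (c), $Q=\chi(AA^*)$ is a local projection on $\Omega'$, and $P\sim Q$.

Use Lemma 3.2 to give the sites of $\Omega'$ new positions in a torus of volume $L^D\le4^Dm/c$. The projection $Q$ remains local for these positions. Take $\epsilon=c/(2\cdot4^D)$, so that $\epsilon L^D\le m/2$. Lemma 2.2 gives
$$Q\sim1_S\oplus Q',\qquad\operatorname{rank}Q'\le m/2,\qquad|S|\ge m/2.$$
By Proposition 2.1, $Q'\oplus I_s$ is free for some $s\le m/2\le|S|$. Appending coordinate vectors shows that $Q'\oplus1_S$ is free. Hence $Q$ is free, and so is $P$. □

**REMARK 3.3** (The hypotheses). Neither hypothesis can simply be omitted. The projection onto the constant vector in $\mathbb F^n$ has all row sums equal to $1$, while the unit vectors in its range have $\ell_1$-norm $\sqrt n$. It satisfies (1.4) if all distinct points are at distance $1$, in which case (1.3) fails. On a path it satisfies (1.3), and it satisfies (1.4) with $\sigma=0$.

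**REMARK 3.4** (The form of the modes). Both $X$ and $X^*$ have norm at most $C$ on every $\ell_q$. Thus $C^{-1}\|a\|_q\le\|Xa\|_q\le C\|a\|_q$ for all $1\le q\le\infty$. The large entries of a column of $X$ may be far apart in $\Omega$, because the proof reassigns positions. This is why Theorem 3.1 is compatible with the obstructions in [23, 24, 26]. The matrices with $k(\tau)$ nonzero entries per row and column are not claimed to be exactly orthonormal.

## 4. Consequences for compressed modes

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the Hamiltonian, and let $E_0=\lambda_1+\dots+\lambda_m$.

### 4.1. The discrete problem

**THEOREM 4.1.** *Let $\Omega$ satisfy (1.3). Suppose that $H_{xy}=0$ for $\operatorname{dist}(x,y)>r$, that $\|H\|\le h$, and that $\lambda_{m+1}-\lambda_m\ge g>0$. Then $P$ has a basis as in Theorem 3.1, of the exponential type. Moreover, there is $C=C(d,\kappa,r,h,g)$ such that the following hold for every $\mu>0$.*

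*(i) Every global minimizer $X_\mu$ of (1.1) satisfies*
$$m\le\|X_\mu\|_1\le Cm,\qquad0\le\mathrm{Tr}(X_\mu^*HX_\mu)-E_0\le\frac{Cm}\mu,\qquad\|X_\mu X_\mu^*-P\|_F^2\le\frac{Cm}\mu.$$

*(ii) The optimal values of (1.1) and (1.2) both lie in $[E_0+m/\mu,\ E_0+Cm/\mu]$.*

*Proof.* Let $E$ be the midpoint of the gap, and put $A=(H-E)/(2h)$. Then $(g/4h)^2I\preceq A^2\preceq I$ and $P=\frac12\big(I-A(A^2)^{-1/2}\big)$. Lemma 1.2(a), applied to the family of all such instances, gives (1.4) with an exponential weight and uniform constants. Let $X$ be the basis from Theorem 3.1. Comparing $X_\mu$ with $X$ gives
$$\frac1\mu\|X_\mu\|_1+\mathrm{Tr}(X_\mu^*HX_\mu)-E_0\le\frac{Cm}\mu.$$
For any projection $Q$ of rank $m$, splitting along $P$ and $I-P$ gives
$$\mathrm{Tr}(HQ)-E_0=\mathrm{Tr}\big(|H-E|(Q-P)^2\big)\ge\frac g2\|Q-P\|_F^2. \tag{4.1}$$
Since unit vectors have $\ell_1$-norm at least $1$, this proves (i) and the assertion about (1.1) in (ii).

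Every $Q$ feasible for (1.2) has $\mathrm{Tr}(HQ)\ge E_0$ and $\|Q\|_1\ge\mathrm{Tr}\,Q=m$. The feasible point $P=XX^*$ has $\|P\|_1\le C^2m$. Enlarging $C$ completes the proof. □

Thus, for a gapped system, the convex problem (1.2) determines the excess of (1.1) over $E_0$ up to a factor independent of $n$, $m$ and $\mu$. The theorem includes Chern insulators on finite tori and disordered systems in any dimension, provided that the gap is uniform.

### 4.2. The continuum problem

The original model of [28] minimizes
$$\sum_{j=1}^m\Big(\frac1\mu\|\psi_j\|_{L^1}+\langle\psi_j,\hat H\psi_j\rangle\Big),\qquad\hat H=-\tfrac12\nabla^2+V, \tag{4.2}$$
over orthonormal systems.

**COROLLARY 4.2.** *Let the domain be $(\mathbb R/L\mathbb Z)^d$ with $L\in\mathbb N$. Suppose that $|V|\le v$, $\lambda_m\le\Lambda$ and $\lambda_{m+1}-\lambda_m\ge g>0$. Then the span of the first $m$ eigenfunctions has an orthonormal basis with $\|\psi_j\|_{L^1}\le C(d,v,\Lambda,g)$. Every minimizer of (4.2) has total $L^1$-norm at most $Cm$ and energy at most $E_0+Cm/\mu$.*

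*Proof.* The Combes–Thomas estimate [11] gives $\|1_BP1_{B'}\|\le Ce^{-\sigma\operatorname{dist}(B,B')}$ for unit cubes $B,B'$, with constants depending only on $d,v,\Lambda,g$. Functions $u$ in the range of $P$ satisfy $\|\nabla u\|^2\le2(\Lambda+v)\|u\|^2$.

Let $\Pi$ project onto the functions that are constant on subcubes of side $1/k$. Use the normalized indicators $e_s$ of these subcubes as coordinates. By Poincaré's inequality, $A=\Pi P\Pi$ satisfies $\|A-P\|\le1/100$ for a fixed large $k$. The matrix $A$ is local. So $Q=\chi(A)$ is a local projection with $\|Q-P\|<1/10$, and it has rank $m$.

Write $Q=XX^*$ by Theorem 3.1. The matrix $W=(QAQ+I-Q)^{-1/2}$ is local. Since $QAQ=QPQ$, the columns of $PWX$ form an orthonormal basis of the range of $P$. Finally, $\|WX\|_s\le C$ and
$$\|Pe_s\|_{L^1}\le\sum_B\|1_BPe_s\|_{L^2}\le C.$$
This bounds the $L^1$-norms of the basis. Comparing a minimizer with this basis proves the last assertion. □

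## 5. Conclusion

On spaces of polynomial growth, a density matrix whose rows have a bounded $\ell_1$-moment of positive order has exactly orthonormal modes with uniformly bounded $\ell_1$-norms, whatever its topology. For gapped finite-range Hamiltonians, globally optimal compressed modes therefore keep a bounded average $\ell_1$-norm while their energy error per mode tends to zero as $\mu\to\infty$, uniformly in the system size. The proof does not give explicit constants or an efficient way to compute the basis. It also does not show that the KKT points reached by the methods of [9, 10, 21] satisfy the same estimates.
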